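# ACCELERATED STOCHASTIC VARIANCE REDUCED GRADIENT FOR TENSOR RECOVERY WITH ARBITRARY MEASUREMENT BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Xu, Lu, Han and Shen gave a linear convergence theorem for the tensor stochastic variance reduced gradient (TSVRG) method with a CP or Tucker rank constraint. It requires a restricted isometry constant $\delta_{3r}\le 1/71$, and every block of measurements must obey the same upper isometry bound as the whole operator.

We introduce an accelerated method, ATSVRG, built from the same two operations: block gradients and best rank-$r$ approximations. It converges linearly from any starting point of rank at most $r$, stably under noise, whenever $\delta_{sr}<(s-1)/(s+1)$ for some $s\ge2$. No condition is imposed on the blocks, which may be single measurements. Put $\kappa=(1+\delta_{sr})/(1-\delta_{sr})$. If $s\ge2\kappa$ and the $M$ blocks do obey the upper bound, accuracy $\varepsilon$ costs $O((M+\sqrt{M\kappa})\log(\kappa/\varepsilon))$ block gradients. This is optimal among randomized algorithms when $\kappa\ge M+1$ and $\varepsilon\le1/\kappa$. For the unmodified TSVRG method, we raise $1/71$ to $1/31$.

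*Mathematics subject classification:* 15A69, 68W20, 90C26.

*Key words:* Tensor recovery, Variance reduction, Acceleration, CP rank, Tucker rank.

## 1. Introduction

Multiway arrays from imaging, signal processing and statistics often have far fewer degrees of freedom than entries. Two notions of rank are commonly used to express this:

- CP rank: the length of a shortest representation as a sum of outer products of vectors.
- Tucker rank: the tuple formed by the ranks of the mode unfoldings.

Given a linear map $\mathcal A:\mathbb R^{n_1\times\cdots\times n_d}\to\mathbb R^m$ and data $\boldsymbol y$, one seeks a low-rank tensor through the model

$$\min_{\mathcal X}\ F(\mathcal X):=\frac1m\|\boldsymbol y-\mathcal A(\mathcal X)\|_2^2\qquad\text{s.t.}\quad \operatorname{rank}(\mathcal X)\le r.\tag{1.1}$$

Tensor iterative hard thresholding and its stochastic version [5, 6, 21] alternate gradient steps with rank truncation. They are analyzed under the tensor restricted isometry property (TRIP). With full gradients and exact truncation, classical arguments give convergence for $\delta_{2r}<1/3$ or $\delta_{3r}<1/2$ [4, 11].

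The SVRG method [12] replaces most full gradients by gradients of one of $M$ blocks of measurements. Following the matrix analysis in [7], Li, Xu, Lu, Han and Shen [16, Theorem 3.1] obtained linear convergence of its tensor version. They assume $\delta_{3r}\le1/71$ and a near-isometric upper bound for each block, and their proof uses $\nabla F(\mathcal X^*)=0$. They leave open the relaxation of this condition and the computational complexity.

More is known for vectors and matrices. Let $\kappa$ be the restricted condition number. In [17] (see also [23]), SVRG with hard thresholding handles any $\kappa$ with $O((M+\kappa)\log(1/\varepsilon))$ block gradients, under blockwise hypotheses of order $\kappa^2r$; in [2], full gradients reduce the order to $O(\kappa r)$ for sparse vectors and to $O((\kappa+\log(1/\varepsilon))r)$ for matrices; and in [18, 24], acceleration is obtained for convex penalties under restricted strong convexity. The thresholding analyses rest on sorting coordinates or singular values, which has no counterpart for the CP rank.

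In this paper, we address both questions of [16] with an accelerated method that truncates only at rank $r$.

- **Convergence.** The method converges linearly, and stably under noise, if $\delta_{sr}<(s-1)/(s+1)$, that is, if $\kappa<s$. At order $3r$ this reads $\delta_{3r}<1/2$, and every constant below one is admissible at a large enough order. The blocks are arbitrary (Theorem 3.1).
- **Complexity.** Under the blockwise hypothesis of [16], taken at order $sr$ with $s\ge2\kappa$, the cost is $O((M+\sqrt{M\kappa})\log(\kappa/\varepsilon))$ block gradients (Corollary 4.1). For least squares this improves both the order and the count of [17], even for matrices. Theorem 4.1 gives the corresponding lower bound.
- **Smaller blocks.** For correlated Gaussian measurements, numbering about $\kappa$ times the degrees of freedom, $O(\kappa^{1/3}\log(\kappa/\varepsilon))$ passes over the data suffice (Corollary 4.2). The full-gradient bound has $\sqrt\kappa$ in place of $\kappa^{1/3}$.

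Several ingredients are borrowed. The momentum is that of Katyusha [1], in dual averaging form [19]. The inner routine is a Frank–Wolfe or greedy approximation scheme [13], used as in conditional gradient sliding [8, 14]. Lemma 3.1 is Maurey's sampling argument; compare the transfer principle in [20]. Our contribution is an analysis on probability measures over low-rank tensors, which makes these tools work under restricted hypotheses alone. It includes a dimension-free bound on the correlation between the sampled blocks and the truncated iterate (Lemma 3.3).

Section 2 describes the algorithm, Section 3 proves convergence, and Section 4 treats complexity. Section 5 lists what remains open.

## 2. Accelerated Tensor SVRG (ATSVRG) Algorithm

We write $\|\cdot\|$ for the Frobenius norm and $[M]=\{1,\dots,M\}$. Let $\mathcal M_r$ be the set of tensors of CP or Tucker rank at most $r$. In the CP case we take its closure; alternatively one may assume, as in [16], that the required nearest points exist. Let $\mathcal M_r^j$ be the set of linear combinations of $j$ members of $\mathcal M_r$. It is contained in $\mathcal M_{jr}$.

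For a partition $S_1,\dots,S_M$ of $[m]$, put

$$f_i(\mathcal X)=\frac Mm\|\boldsymbol y_{S_i}-\mathcal A_{S_i}(\mathcal X)\|_2^2,\qquad Q_i(\mathcal X)=\frac Mm\|\mathcal A_{S_i}(\mathcal X)\|_2^2,\qquad Q(\mathcal X)=\frac1m\|\mathcal A(\mathcal X)\|_2^2.$$

The factor $M/m$ makes $F$ the mean of the $f_i$, as the analysis in [16] also requires. Likewise, $Q$ is the mean of the $Q_i$.

Let $\mathcal H_r(\mathcal Z)$ be a fixed choice of nearest point to $\mathcal Z$ in $\mathcal M_r$. An outer loop of TSVRG starts from $\mathcal X_0=\widetilde{\mathcal X}_k$, performs $n$ steps

$$\mathcal X_{t+1}=\mathcal H_r\Big(\mathcal X_t-\eta\big(\nabla f_{i}(\mathcal X_t)-\nabla f_{i}(\widetilde{\mathcal X}_k)+\nabla F(\widetilde{\mathcal X}_k)\big)\Big)\tag{2.1}$$

with a fresh uniform $i\in[M]$ each time, and sets $\widetilde{\mathcal X}_{k+1}=\mathcal X_n$.

**Remark 2.1.** For matrices, $\mathcal H_r$ is the truncated SVD. For $d\ge3$ it is NP-hard in general [10], and we treat it as an oracle. The statement in [16] allows a truncation error $\theta_0\ge1$ times the optimal one, but its proof uses $\theta_0=1$, and the statement fails for $\theta_0>1$ (compare [9]).

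To see this, take $p\times p$ matrices, $r=M=1$, $Q(\mathsf X)=\|\mathsf X\|^2+\frac\delta3(\operatorname{tr}\mathsf X)^2$, and exact data from $\boldsymbol e_1\boldsymbol e_1^\top$. Then $\delta_3\le\delta$. The gradient step from $0$ is $2\eta(\boldsymbol e_1\boldsymbol e_1^\top+\frac\delta3\mathsf I)$, whose distance to $\mathcal M_1$ is $1-o(1)$ times its norm as $p\to\infty$. So $0$ is an admissible truncation for large $p$, and the iteration need never move.

**Remark 2.2.** No fixed step size makes (2.1) work for all problems with isometry constant $4/5$, whatever the order. Take $2\times2$ matrices, $r=M=1$, and exact data from $\boldsymbol e_1\boldsymbol e_1^\top$. If $\eta\ge1$ and $Q=\|\cdot\|^2$, the iteration started at $0$ multiplies the error by $1-2\eta$ at each step. If $\eta<1$ and $Q(\mathsf X)=\|\mathsf X\|^2+\frac85\mathsf X_{11}\mathsf X_{22}$, then $\frac45\boldsymbol e_2\boldsymbol e_2^\top$ is a fixed point.

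We therefore replace one truncation by an average of truncations. For $J\ge1$, define $\mathcal S_J(\mathcal Z)=\mathcal W_J$, where $\mathcal W_0=\mathcal Z$ and

$$\mathcal W_j=\frac{j-1}{j+1}\mathcal W_{j-1}+\frac2{j+1}\,\mathcal H_r\Big(\mathcal Z+\frac{j-1}{j+3}(\mathcal Z-\mathcal W_{j-1})\Big).\tag{2.2}$$

Thus $\mathcal S_1=\mathcal H_r$, and $\mathcal S_J$ fixes every point of $\mathcal M_r$.

> **Algorithm 2.1: ATSVRG for Model (1.1).**
>
> **Input:** rank $r$, loop lengths $K$ and $n$, batch size $b$, parameters $\eta,\theta,J$.
>
> **Initialization:** $\mathcal X_0=\mathcal Z_0=\mathcal V_0=\widetilde{\mathcal X}_0\in\mathcal M_r$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. Compute $\nabla F(\widetilde{\mathcal X}_k)$.
> 2. **For** $t=0,\dots,n-1$, draw $i_1,\dots,i_b$ independently and uniformly from $[M]$, and set
>
> $$\begin{aligned}\mathcal Y_t&=\theta\mathcal V_t+\tfrac1n\widetilde{\mathcal X}_k+(1-\theta-\tfrac1n)\mathcal X_t,\\ \mathcal G_t&=\nabla F(\widetilde{\mathcal X}_k)+\tfrac1b\textstyle\sum_{j=1}^b\big(\nabla f_{i_j}(\mathcal Y_t)-\nabla f_{i_j}(\widetilde{\mathcal X}_k)\big),\\ \mathcal Z_{t+1}&=\big(\mathcal Z_t+\theta(\mathcal Y_t-\eta\mathcal G_t)\big)/(1+\theta),\\ \mathcal V_{t+1}&=\mathcal S_J(\mathcal Z_{t+1}),\\ \mathcal X_{t+1}&=\mathcal Y_t+\theta(\mathcal V_{t+1}-\mathcal V_t).\end{aligned}$$
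>
> 3. Set $\widetilde{\mathcal X}_{k+1}=\frac1n\sum_{t=1}^n\mathcal X_t$ and $(\mathcal X_0,\mathcal Z_0,\mathcal V_0)\leftarrow(\mathcal X_n,\mathcal Z_n,\mathcal V_n)$.
>
> **Output:** $\breve{\mathcal X}=\mathcal H_r(\widetilde{\mathcal X}_K)$.

The output lies in $\mathcal M_r$. The intermediate iterates need not.

## 3. Linear Convergence Analysis for ATSVRG

**Definition 3.1.** *Let $s\ge2$ be an integer. The map $\mathcal A$ has the TRIP of order $sr$ with constant $\delta=\delta_{sr}\in(0,1)$ if*

$$(1-\delta)\|\mathcal X\|^2\le Q(\mathcal X)\le(1+\delta)\|\mathcal X\|^2\qquad\text{for all }\mathcal X\in\mathcal M_r^s.\tag{3.1}$$

*It has the blockwise TRIP if every $Q_i$ also satisfies this upper bound.*

The hypothesis of [16] implies the blockwise TRIP of order $3r$. Here we assume only (3.1). Put $\mu=1-\delta$ and $\kappa=(1+\delta)/\mu$. To describe the rate, let $\ell\ge1$ be any integer and $\bar\kappa$ any number such that

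$$Q_i(\mathcal X)\le\bar\kappa\mu\|\mathcal X\|^2\qquad\text{for all }i\in[M],\ \mathcal X\in\mathcal M_r^{2\ell}.\tag{3.2}$$

This is no restriction: since $Q_i\le MQ$, one can always take $\ell=\lfloor s/2\rfloor$ and $\bar\kappa=M\kappa$. Assume $\kappa<s$, and set

$$\gamma=\frac{s-\kappa}{s+\kappa-2}\in(0,1),\qquad \eta=\frac{s-1}{2\mu(s+\kappa-2)}\le\frac1{2\mu},\qquad q=4\eta Q,\qquad q_i=4\eta Q_i.\tag{3.3}$$

Fix $\mathcal X^*\in\mathcal M_r$. Lowercase letters denote iterates measured from $\mathcal X^*$, so that $y=\mathcal Y-\mathcal X^*$, $z=\mathcal Z-\mathcal X^*$, and so on. A *mixture* is a finitely supported probability measure $\pi$ on $\mathcal M_r-\mathcal X^*$. We write $\mathbf 1_u$ for the unit mass at $u$, and

$$\bar\pi=\mathbb E_{u\sim\pi}u,\qquad R(\pi)=\mathbb E_{u\sim\pi}\|u\|^2,\qquad \operatorname{Var}(\pi)=R(\pi)-\|\bar\pi\|^2.$$

Both $\bar\pi$ and $R(\pi)$ are linear in $\pi$. The first lemma extends the TRIP to means of mixtures, whose rank may be large.

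**Lemma 3.1.** *For all mixtures $\pi,\rho$ and all $i\in[M]$,*

$$q(\bar\pi)\ge2\|\bar\pi\|^2-(1-\gamma)R(\pi),\tag{3.4}$$

$$q(\bar\pi-\bar\rho)\le2\kappa\|\bar\pi-\bar\rho\|^2+6\big(R(\pi)+R(\rho)\big),\tag{3.5}$$

$$q_i(\bar\pi-\bar\rho)\le2\bar\kappa\|\bar\pi-\bar\rho\|^2+\frac{2\bar\kappa}\ell\big(R(\pi)+R(\rho)\big).\tag{3.6}$$

*Proof.* The average of $s-1$ independent samples from $\pi$ lies in $\mathcal M_r^s$. The difference of two independent samples $u,u'$ lies in $\mathcal M_r^2$. Taking expectations in (3.1) gives

$$\mu\Big(\|\bar\pi\|^2+\frac{\operatorname{Var}(\pi)}{s-1}\Big)\le Q(\bar\pi)+\frac{\mathbb EQ(u-u')}{2(s-1)}\le Q(\bar\pi)+\frac{\kappa\mu\operatorname{Var}(\pi)}{s-1}.$$

With $\tau=\mu(\kappa-1)/(s-1)$, this says $Q(\bar\pi)\ge(\mu+\tau)\|\bar\pi\|^2-\tau R(\pi)$. Since $4\eta(\mu+\tau)=2$ and $4\eta\tau=1-\gamma$, we obtain (3.4).

Next, let $w\in\mathcal M_r^{2\ell}$ be the average of $\ell$ samples from $\pi$ minus the average of $\ell$ samples from $\rho$, all independent. By Jensen's inequality and (3.2),

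$$q_i(\bar\pi-\bar\rho)\le\mathbb Eq_i(w)\le2\bar\kappa\Big(\|\bar\pi-\bar\rho\|^2+\frac{\operatorname{Var}(\pi)+\operatorname{Var}(\rho)}\ell\Big).$$

This proves (3.6). The same argument for $q$, with $\lfloor s/2\rfloor\ge s/3>\kappa/3$ samples from each mixture, proves (3.5). □

The recursion (2.2) defines mixtures $\rho_j=(1-a_j)\rho_{j-1}+a_j\mathbf 1_{u_j}$, where $a_j=2/(j+1)$ and $u_j+\mathcal X^*$ is the $j$-th value of $\mathcal H_r$. Since $a_1=1$, the choice of $\rho_0$ is irrelevant. We call $\rho_J$ the mixture generated by $z$. Its mean is $\mathcal S_J(\mathcal Z)-\mathcal X^*$. Define

$$\Gamma(z,\pi)=4\langle z,\bar\pi\rangle-\|\bar\pi\|^2-R(\pi),\qquad \epsilon_J=\frac4{J+1}.$$

**Lemma 3.2.** *Let $\nu$ be the mixture generated by $z$. For every mixture $\pi$ and every $\beta\in(0,1)$,*

$$\Gamma(z,\pi)\le\Gamma(z,\nu)-(1-\beta)\|\bar\pi-\bar\nu\|^2+\frac{\epsilon_J}\beta R(\nu)+\epsilon_JR(\pi).\tag{3.7}$$

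*Proof.* Put

$$h(\pi)=2\|z\|^2-\Gamma(z,\pi)=\|\bar\pi-z\|^2+\mathbb E_{u\sim\pi}\|u-z\|^2,$$

which is convex in $\pi$. Up to a term independent of $u$, the value $h((1-a_j)\rho_{j-1}+a_j\mathbf 1_u)$ equals

$$a_j(1+a_j)\Big\|u-z-\frac{1-a_j}{1+a_j}(z-\bar\rho_{j-1})\Big\|^2.$$

Since $(1-a_j)/(1+a_j)=(j-1)/(j+3)$, the point $u_j$ minimizes this over $\mathcal M_r-\mathcal X^*$. Comparing with a random $u\sim\pi$ gives

$$h(\rho_j)\le h\big((1-a_j)\rho_{j-1}+a_j\pi\big)+a_j^2\operatorname{Var}(\pi)\le(1-a_j)h(\rho_{j-1})+a_jh(\pi)+a_j^2R(\pi).$$

Induction, using $(j-1)/j+1/(j+1)\le1$, yields $h(\nu)\le h(\pi)+\epsilon_JR(\pi)$ for every $\pi$. Apply this to $\pi_\beta=(1-\beta)\nu+\beta\pi$, for which

$$h(\pi_\beta)=(1-\beta)h(\nu)+\beta h(\pi)-\beta(1-\beta)\|\bar\pi-\bar\nu\|^2,\qquad R(\pi_\beta)\le R(\nu)+\beta R(\pi).$$

Dividing by $\beta$ gives (3.7). □

The TRIP gives no dimension-free bound on the Frobenius norm of the gradient error. Nor can we project that error onto a fixed subspace, because the next iterate depends on the sample. The following lemma avoids both difficulties.

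**Lemma 3.3.** *Fix tensors $w,v$. Let $i_1,\dots,i_b$ be independent and uniform in $[M]$, and put $\xi=\frac1b\sum_j(\nabla q_{i_j}(w)-\nabla q(w))$. Let $\nu^+$ be a mixture depending arbitrarily on $i_1,\dots,i_b$, with mean $v^+$. Then, for $n,\theta>0$,*

$$\theta\,\big|\mathbb E\langle\xi,v^+\rangle\big|\le\frac{q(w)}n+n\bar\kappa\theta^2\Big(\frac2b\,\mathbb E\|v^+-v\|^2+\frac4\ell\,\mathbb ER(\nu^+)\Big).\tag{3.8}$$

*Proof.* The measures $\nu^{(j)}=\mathbb E[\nu^+\mid i_j]$ and $\nu^{(0)}=\mathbb E\nu^+$ are mixtures. By linearity, $\mathbb ER(\nu^{(j)})=R(\nu^{(0)})=\mathbb ER(\nu^+)$.

Put $e_j=\bar\nu^{(j)}-\bar\nu^{(0)}$. This is the orthogonal (Hájek) projection of $v^+-v$ onto the mean-zero functions of $i_j$ in $L^2$. These subspaces are mutually orthogonal, so

$$\sum_{j=1}^b\mathbb E\|e_j\|^2\le\mathbb E\|v^+-v\|^2.\tag{3.9}$$

Conditioning the $j$-th summand of $\xi$ on $i_j$ gives

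$$\mathbb E\langle\xi,v^+\rangle=\frac1b\sum_{j=1}^b\mathbb E\langle\nabla q_{i_j}(w),e_j\rangle.$$

Each $q_i$ is positive semidefinite, so

$$\theta|\langle\nabla q_{i_j}(w),e_j\rangle|\le\frac1nq_{i_j}(w)+n\theta^2q_{i_j}(e_j).$$

Bound the last term by (3.6), applied to $\nu^{(j)}$ and $\nu^{(0)}$. Taking expectations, averaging over $j$ and using (3.9) proves (3.8). □

We measure the noise by

$$\sigma=\sup\big\{\langle\nabla F(\mathcal X^*),\mathcal U\rangle:\ \mathcal U\in\mathcal M_r^2,\ \|\mathcal U\|\le1\big\}.$$

If $\boldsymbol y=\mathcal A(\mathcal X^*)+\boldsymbol e$, then $\sigma\le2\sqrt{(1+\delta)/m}\,\|\boldsymbol e\|_2$. The case treated in [16] has $\sigma=0$.

**Theorem 3.1.** *Let $\mathcal A$ have the TRIP of order $sr$ with $\delta<(s-1)/(s+1)$. Take any partition of the measurements, any $\ell,\bar\kappa$ satisfying (3.2), and any integers $n\ge2$, $b\ge1$. Run Algorithm 2.1 with $\eta$ from (3.3) and*

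$$0<\theta\le\min\Big\{\frac1n,\ \frac1{2\sqrt{\kappa+n\bar\kappa/b}},\ \frac\gamma{70+20n\bar\kappa/\ell}\Big\},\qquad J\ge\frac{800}{\gamma^2\theta}.\tag{3.10}$$

*Then, for all $\mathcal X^*,\widetilde{\mathcal X}_0\in\mathcal M_r$ and all $K\ge0$,*

$$\mathbb E\|\breve{\mathcal X}-\mathcal X^*\|^2\le96\kappa\Big(1+\frac{\gamma n\theta}{32}\Big)^{-K}\|\widetilde{\mathcal X}_0-\mathcal X^*\|^2+\Big(\frac{36\,\sigma}{\gamma\mu}\Big)^2.\tag{3.11}$$

*Proof.* Put

$$c=1-\theta-\frac1n\ge0,\qquad\beta=\frac\gamma8,\qquad\omega=\frac{\epsilon_J}\beta+7\theta^2\le1,\qquad N=\frac{(4\eta\sigma)^2}\gamma.$$

*Potentials.* Define

$$f(x)=4\eta\big(F(\mathcal X^*+x)-F(\mathcal X^*)\big)=q(x)+4\eta\langle\nabla F(\mathcal X^*),x\rangle,$$

$$\phi(\pi)=f(\bar\pi)+\Big(1-\frac\gamma2\Big)R(\pi)+N.$$

The function $\phi$ is convex in $\pi$. The linear term of $f(\bar\pi)$ has absolute value at most $4\eta\sigma\sqrt{R(\pi)}\le\frac\gamma4R(\pi)+N$. Hence $\phi\ge(1-\frac{3\gamma}4)R$, which implies

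$$R(\pi)\le4\phi(\pi),\qquad(1-\gamma)R(\pi)\le(1-2\beta)\phi(\pi).\tag{3.12}$$

We attach mixtures to the iterates. Initially $\pi_0$ and $\tilde\pi_0$ are the unit mass at $\tilde x_0$. Let $\nu_t$ be the mixture generated by $z_t$, and set

$$\pi_{t+1}=\theta\nu_{t+1}+\frac1n\tilde\pi_k+c\pi_t,\qquad\tilde\pi_{k+1}=\frac1n\sum_{t=1}^n\pi_t,$$

carrying $\pi_n$ into the next outer loop. The means of $\nu_t,\pi_t,\tilde\pi_k$ are $v_t,x_t,\tilde x_k$. Finally, put $E_t=\Gamma(z_t,\nu_t)+\omega R(\nu_t)$. Taking $\pi=\mathbf 1_0$ in (3.7) shows that

$$E_t\ge(1-\beta)\|v_t\|^2\ge0.\tag{3.13}$$

*One inner step.* Condition on the past, drop the indices $t,k$, and mark the index $t+1$ by a superscript $+$. Write $\Delta=v^+-v$. We have $4\eta\mathcal G_t=\nabla f(y)+\xi$, where $\xi$ is as in Lemma 3.3 with $w=y-\tilde x$.

The tangent function of $f$ at $y$ is

$$\psi(u)=f(u)-q(u-y)=-q(y)+\langle\nabla f(y),u\rangle.$$

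It is affine, and $x^+=\theta v^++\frac1n\tilde x+cx=y+\theta\Delta$. Therefore

$$f(x^+)=\theta\psi(v^+)+\frac1n\psi(\tilde x)+c\psi(x)+\theta^2q(\Delta).$$

Using $\psi(x)\le f(x)$ and the linearity of $R$, we get

$$\begin{aligned}\phi(\pi^+)\le{}&\frac{\phi(\tilde\pi)}n+c\phi(\pi)+\theta N-\frac{q(w)}n+\theta^2q(\Delta)\\&+\theta\Big(\langle\nabla f(y),v^+\rangle-q(y)+\Big(1-\frac\gamma2\Big)R(\nu^+)\Big).\end{aligned}$$

Since $\Gamma$ is affine in $z$, the update of $z$ gives

$$(1+\theta)\Gamma(z^+,\nu^+)=\Gamma(z,\nu^+)+\theta\Big(\langle4y-\nabla f(y)-\xi,v^+\rangle-\|v^+\|^2-R(\nu^+)\Big).$$

Adding these relations cancels $\nabla f(y)$:

$$\begin{aligned}\phi(\pi^+)+(1+\theta)E^+\le{}&\frac{\phi(\tilde\pi)}n+c\phi(\pi)+\theta N+\Big((1+\theta)\omega-\frac{\gamma\theta}2\Big)R(\nu^+)\\&+\Gamma(z,\nu^+)+\theta^2q(\Delta)-\Big(\frac{q(w)}n+\theta\langle\xi,v^+\rangle\Big)\\&+\theta\big(4\langle y,v^+\rangle-\|v^+\|^2-q(y)\big).\end{aligned}\tag{3.14}$$

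We bound the three terms of the second line by (3.7), by (3.5) and, in expectation, by (3.8).

For the last line, note that $y$ is the mean of $\theta\nu+\frac1n\tilde\pi+c\pi$. The value of $R$ at this mixture is at most $R(\pi^+)+\theta R(\nu)$. Applying (3.4) and $4\langle y,v^+\rangle\le2\|y\|^2+2\|v^+\|^2$, we find

$$\begin{aligned}4\langle y,v^+\rangle-\|v^+\|^2-q(y)&\le\|v^+\|^2+(1-\gamma)R(\pi^+)+\theta R(\nu)\\&\le(1-\beta)E^++2\beta R(\nu^+)+(1-2\beta)\phi(\pi^+)+\theta R(\nu).\end{aligned}$$

The second step uses (3.12), (3.13), $1-(1-\beta)^2\le2\beta$ and $\|v^+\|^2\le R(\nu^+)$.

We now collect the terms on the right of (3.14).

- The coefficient of $R(\nu)$ is $\epsilon_J/\beta+6\theta^2+\theta^2=\omega$. Together with $\Gamma(z,\nu)$, this term forms $E$.
- The coefficient of $\mathbb E\|\Delta\|^2$ is $-(1-\beta)+2\theta^2(\kappa+n\bar\kappa/b)$, which is negative by (3.10).
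- Since $\theta\le1/70$ and $\epsilon_J\le\gamma^2\theta/200$, the coefficient of $\mathbb ER(\nu^+)$ is

$$\begin{aligned}&(1+\theta)\omega+\epsilon_J+\Big(6+\frac{4n\bar\kappa}\ell\Big)\theta^2+2\beta\theta-\frac{\gamma\theta}2\\&\qquad\le\frac{10\epsilon_J}\gamma+\Big(14+\frac{4n\bar\kappa}\ell\Big)\theta^2-\frac{\gamma\theta}4\le\gamma\theta\Big(\frac1{20}+\frac15-\frac14\Big)=0.\end{aligned}$$

With $\alpha=\beta\theta$, we have proved

$$(1-\theta+2\alpha)\mathbb E\phi(\pi^+)+(1+\alpha)\mathbb EE^+\le\frac{\phi(\tilde\pi)}n+c\phi(\pi)+E+\theta N.$$

Put $\Psi_t=c\phi(\pi_t)+E_t\ge0$. Since $(1+\alpha)c+\frac1n+\alpha\le1-\theta+2\alpha$, it follows that

$$(1+\alpha)\mathbb E\Psi_{t+1}+\Big(\frac1n+\alpha\Big)\mathbb E\phi(\pi_{t+1})\le\Psi_t+\frac{\phi(\tilde\pi_k)}n+\theta N.\tag{3.15}$$

*One outer loop.* Let $\lambda=1+\alpha n/4=1+\gamma n\theta/32$. Then $\lambda\le33/32$, $\lambda^{1/n}\le1+\alpha$ and $\lambda^2\le1+\alpha n$. Multiply (3.15) by $\lambda^{t/n}\in[1,\lambda]$, take expectations given the start of the loop, and sum over $t=0,\dots,n-1$. By the convexity and nonnegativity of $\phi$,

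$$\lambda\mathbb E\Psi_n+\lambda^2\mathbb E\phi(\tilde\pi_{k+1})\le\Psi_0+\lambda\phi(\tilde\pi_k)+\lambda n\theta N.$$

Let $\Phi_k$ be the value of $\Psi_0+\lambda\phi(\tilde\pi_k)$ at the start of loop $k$. Then $\mathbb E\Phi_{k+1}\le\lambda^{-1}\mathbb E\Phi_k+n\theta N$, and so

$$\mathbb E\Phi_K\le\lambda^{-K}\Phi_0+33N/\gamma.$$

Initially all three mixtures are the unit mass at $\tilde x_0$. There $\phi\le3\kappa\|\tilde x_0\|^2+2N$ and $E_0=(2+\omega)\|\tilde x_0\|^2$. Hence $\Phi_0\le12\kappa\|\tilde x_0\|^2+6N$.

Finally, $\breve{\mathcal X}$ is a nearest point to $\widetilde{\mathcal X}_K$, so $\|\breve{\mathcal X}-\widetilde{\mathcal X}_K\|^2\le\operatorname{Var}(\tilde\pi_K)$. By (3.12),

$$\|\breve{\mathcal X}-\mathcal X^*\|^2\le2\operatorname{Var}(\tilde\pi_K)+2\|\tilde x_K\|^2=2R(\tilde\pi_K)\le8\Phi_K.$$

Since $8\cdot39N/\gamma\le1248\,\sigma^2/(\gamma\mu)^2$, we obtain (3.11). □

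Theorem 3.1 includes the case $M=m$, $b=1$, in which each inner step reads one measurement.

The constant of [16] can also be improved without changing the iteration. In the proof below, each bound is made independent of the sample-dependent subspace before it is averaged.

**Theorem 3.2.** *Let $\mathcal A$ have the blockwise TRIP of order $3r$ with $\delta<1/31$. Let $\mathcal X^*,\widetilde{\mathcal X}_0\in\mathcal M_r$ and $\nabla F(\mathcal X^*)=0$. Then TSVRG (2.1), with $\eta=1/(2+2\delta)$ and any $n\ge1$, satisfies*

$$\mathbb E\|\widetilde{\mathcal X}_k-\mathcal X^*\|\le\Big(\frac{32\delta}{1+\delta}\Big)^{k/2}\|\widetilde{\mathcal X}_0-\mathcal X^*\|.$$

*Proof.* Let $B_i$ be the self-adjoint operator of the form $\|\cdot\|^2-Q_i/(1+\delta)$. Let $B$ be the mean of the $B_i$, and put $a=2\delta/(1+\delta)<1/16$. Compressed to the span of any three members of $\mathcal M_r$, these operators satisfy $0\preceq B_i\preceq I$ and $0\preceq B\preceq aI$.

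If $x_{t+1}\ne0$, put $u=x_{t+1}/\|x_{t+1}\|$; otherwise put $u=0$. The nearest point property gives

$$\|x_{t+1}\|\le2\langle u,B_ix_t\rangle-2\langle u,(B_i-B)\tilde x_k\rangle.$$

On $\operatorname{span}\{\mathcal X_{t+1},\mathcal X_t,\mathcal X^*\}$ we have $\langle u,B_ix_t\rangle\le\langle x_t,B_ix_t\rangle^{1/2}$. The mean of this bound over $i$ is at most $\sqrt a\|x_t\|$.

For the second term, normalize $\|\tilde x_k\|=1$ and put $g=\langle\tilde x_k,B\tilde x_k\rangle\in[0,a]$. The compressions to $\operatorname{span}\{\mathcal X_{t+1},\widetilde{\mathcal X}_k,\mathcal X^*\}$ satisfy $B_i^2\preceq B_i$ and $B^2\preceq aB$. Hence

$$\langle u,(B_i-gI)\tilde x_k\rangle^2\le(1-2g)\langle\tilde x_k,B_i\tilde x_k\rangle+g^2,\qquad\langle u,(B-gI)\tilde x_k\rangle^2\le g(a-g).$$

By the Jensen and Cauchy–Schwarz inequalities,

$$\mathbb E_i|\langle u,(B_i-B)\tilde x_k\rangle|\le\sqrt g\sqrt{1-g}+\sqrt{a-g}\sqrt g\le\sqrt a.$$

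Thus $\mathbb E_i\|x_{t+1}\|\le2\sqrt a(\|x_t\|+\|\tilde x_k\|)$. Since $x_0=\tilde x_k$ and $4\sqrt a<1$, induction gives $\mathbb E\|x_t\|\le4\sqrt a\,\mathbb E\|\tilde x_k\|$ for all $t\ge1$. Taking $t=n$ completes the proof. □

## 4. Computational Complexity

We count evaluations of block gradients $\nabla f_i$, and call $M$ of them a *pass*. Accuracy $\varepsilon\in(0,1/2]$ means that the first term of (3.11) is at most $\varepsilon^2\|\widetilde{\mathcal X}_0-\mathcal X^*\|^2$.

### 4.1. Upper bounds

**Corollary 4.1.** *In Theorem 3.1, take $\bar\kappa\ge\kappa$ and put*

$$P=1+\bar\kappa/\ell+\sqrt{\bar\kappa/M}.$$

*With suitable parameters, accuracy $\varepsilon$ is reached in $O(P\log(\kappa/\varepsilon))$ passes. Under the blockwise TRIP of order $sr$, it is reached with*

$$O\big((M+\sqrt{M\kappa})\log(\kappa/\varepsilon)\big)\ \text{block gradients}\quad\text{and}\quad O\big(\kappa\log(\kappa/\varepsilon)\big)\ \text{calls to }\mathcal H_r.$$

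*The constants depend only on a lower bound for $\gamma$, and $\gamma\ge1/3$ when $s\ge2\kappa$.*

*Proof.* Choose

$$n=b=1+\big\lfloor\sqrt{\min\{M,\bar\kappa\}}\big\rfloor,\qquad\theta=\frac\gamma{70nP},\qquad J=\Big\lceil\frac{800}{\gamma^2\theta}\Big\rceil.$$

Since $nP\ge\sqrt{\bar\kappa}$, condition (3.10) holds, and $\gamma n\theta/32=\gamma^2/(2240P)$. An outer loop uses $M+2n^2\le9M$ block gradients and $nJ=O(n^2P)$ calls to $\mathcal H_r$.

Under the blockwise TRIP, take $\bar\kappa=\kappa$ and $\ell=\lfloor s/2\rfloor$. Then $P\le4+\sqrt{\kappa/M}$ and $nP\le10\sqrt\kappa$, which gives both counts. □

The next result uses blocks that are controlled only at an order below $sr$.

**Corollary 4.2.** *Let the measurement tensors be independent centered Gaussians with covariance $\Sigma$, where $I\preceq\Sigma\preceq\kappa_0I$. Suppose that $D\ge1$ and that, for all $j\ge1$ and $\zeta\in(0,1]$, the unit tensors of $\mathcal M_r^j$ have a $\zeta$-net of size at most $(3/\zeta)^{jD}$. Put $D'=D\log(3\kappa_0)+\log m$, and assume $m\ge C\kappa_0D'$ for a large absolute constant $C$.*

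*Then, with probability at least $1-4/m$, the following holds for all $\boldsymbol y$ and $\mathcal X^*$. After a fixed rescaling of $(\mathcal A,\boldsymbol y)$, ATSVRG with suitable blocks and parameters reaches accuracy $\varepsilon$ in*

$$O\big(P_0\log(\kappa_0/\varepsilon)\big)\ \text{passes},\qquad P_0=\max\big\{1,(\kappa_0^2D'/m)^{1/3}\big\}\le\kappa_0^{1/3}.$$

For fixed $d$, one can take $D$ to be the number of parameters of the rank-$r$ format, up to logarithmic factors; see [27].

*Proof.* The map $\mathcal X\mapsto\Sigma^{1/2}\mathcal X/\|\Sigma^{1/2}\mathcal X\|$ is $2\sqrt{\kappa_0}$-Lipschitz on the unit sphere. By Dudley's entropy bound, the image of the unit tensors of $\mathcal M_r^j$ has Gaussian width $O(\sqrt{jD\log(3\kappa_0)})$.

We use the matrix deviation inequality [25, Section 9.1]. If $\mathsf G$ is standard Gaussian with $m_0$ rows and $\mathcal T$ is a subset of the unit sphere with Gaussian width $w(\mathcal T)$, then

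$$\sup_{x\in\mathcal T}\big|\|\mathsf Gx\|_2-\sqrt{m_0}\big|\le C_1(w(\mathcal T)+u)$$

with probability at least $1-2e^{-u^2}$. Hence, for fixed $j$ and $S\subseteq[m]$, with probability at least $1-2m^{-2}$,

$$\Big|\|\mathcal A_S(\mathcal X)\|_2-\sqrt{|S|}\,\|\Sigma^{1/2}\mathcal X\|\Big|\le C_2\sqrt{jD'}\,\|\Sigma^{1/2}\mathcal X\|\qquad\text{for all }\mathcal X\in\mathcal M_r^j.$$

Apply this first with $S=[m]$ and $j=s=\lceil4\kappa_0\rceil$. After rescaling, (3.1) holds with $\kappa=2\kappa_0\le s/2$.

Next take $\ell=\lceil\kappa_0/P_0\rceil$ and $M=\lceil\kappa_0/P_0^2\rceil$ blocks of nearly equal size. Apply the inequality to each block with $j=2\ell$. Since $\ell MD'/m\le4$, condition (3.2) holds with $\bar\kappa=O(\kappa_0)$. Thus $P=O(P_0)$, and a union bound and Corollary 4.1 finish the proof. □

### 4.2. A lower bound

We now check that the gradient count in Corollary 4.1 is optimal for ill-conditioned problems. Bounds of this form are known for quadratics and a restricted class of methods [15], for general convex sums [26], and for one quadratic and arbitrary randomized methods [3, 22]. We need least squares problems and arbitrary methods, so we give a proof. It combines the chain construction of [15] with conditioning on Haar matrices, as in [3].

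**Theorem 4.1.** *Let $M,T\ge1$ and $\delta\in(0,1)$. For a suitable $n_1$ there is a random problem (1.1) with $M$ blocks that has the blockwise TRIP of every order with constant $\delta$, and whose solution $\mathcal X^*$ has rank one, nonrandom norm and $\nabla F(\mathcal X^*)=0$. On this problem, every randomized algorithm that sees only $T$ adaptively chosen block gradients has*

$$\mathbb E\|\breve{\mathcal X}-\mathcal X^*\|^2\ge\frac12\max\Big\{1-\frac TM,\ \exp\Big(-\frac{4T}{\sqrt{M(\kappa-1)}}\Big)\Big\}\|\mathcal X^*\|^2.$$

*Proof.* Choose $a\in(0,1)$ with $4Ma/(1-a)^2=\kappa-1$. Then

$$\log(1/a)\le a^{-1/2}-a^{1/2}=2\sqrt{M/(\kappa-1)}.\tag{4.1}$$

Take $L>T$, $p>2T$ and $n_1=MLp$. Split the fiber $\mathcal X(:,1,\dots,1)$ into vectors $x_{i,k}\in\mathbb R^p$, for $i\in[M]$ and $k\in[L]$. Let $\mathsf U_{i,k}$, $0\le k<L$, be independent Haar orthogonal matrices. Set $w_{i,0}=\boldsymbol e_1$ and $w_{i,k+1}=\mathsf U_{i,k}w_{i,k}$. Up to an additive constant, define

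$$f_i(\mathcal X)=\mu\|\mathcal X\|^2+M\mu\Bigg(\frac{\|x_{i,1}-w_{i,1}\|^2+\sum_{k=1}^{L-1}\|x_{i,k+1}-a\mathsf U_{i,k}x_{i,k}\|^2}{(1-a)^2}-\sum_{k=1}^L\|x_{i,k}\|^2\Bigg).$$

The linear map in the numerator is the identity minus $a$ times a contraction, so its singular values lie in $[1-a,1+a]$. Hence $\mu\|\cdot\|^2\le Q_i\le\kappa\mu\|\cdot\|^2$ on the whole space, and $f_i$ is a least squares function. The mean $F$ is minimized by $x_{i,k}=a^{k-1}w_{i,k}$, with all other fibers zero. This tensor has rank one and squared norm $M(1-a^{2L})/(1-a^2)$.

It suffices to treat deterministic algorithms, and we may give them extra information. At the $t$-th query to block $i$, first reveal $\mathsf U_{i,k}x_{i,k}$ and $\mathsf U_{i,k}^\top x_{i,k+1}$ for $t\le k<L$. Then reveal all of $\mathsf U_{i,t-1}$. Together with the earlier answers, this determines the gradient.

Let $t_i$ be the number of queries made so far to block $i$. For $k\ge t_i$, the matrix $\mathsf U_{i,k}$ is known on a subspace $\Omega_{i,k}$ of dimension at most $2T$. Each partial revelation evaluates one matrix, or its transpose, at a known vector. By induction, these matrices are therefore conditionally independent, and each is uniform among the orthogonal extensions of its known restriction.

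Let $\zeta_i$ be the squared norm of the projection of $w_{i,t_i}$ onto $\Omega_{i,t_i}$. Initially $\zeta_i=0$. Conditionally, $w_{i,t_i+1}$ is the sum of a known vector of squared norm $\zeta_i$ and a vector uniform on a centered sphere. That sphere has radius at most one and lies in a subspace of dimension at least $p-2T$.

The first stage of the next query to block $i$ fixes $\Omega_{i,t_i+1}$ without involving $\mathsf U_{i,t_i}$. So that query raises $\zeta_i$ by at most $2T/(p-2T)$ in expectation. After $T$ queries,

$$\mathbb E\sum_i\zeta_i\le\frac{2T^2}{p-2T}.$$

By conditional independence, the conditional mean of the unit vector $w_{i,k}$ has squared norm at most $\zeta_i$ for every $k>t_i$. The mean squared error of any estimate is at least the conditional variance. Therefore

$$\mathbb E\|\breve{\mathcal X}-\mathcal X^*\|^2\ge\mathbb E\sum_i(1-\zeta_i)\frac{a^{2t_i}-a^{2L}}{1-a^2}\ge\frac M{1-a^2}\Big(\frac1M\mathbb E\sum_ia^{2t_i}-a^{2L}-\frac{2T^2}{p-2T}\Big).$$

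By convexity, and because at least $M-T$ blocks are never queried,

$$\frac1M\sum_ia^{2t_i}\ge\max\{a^{2T/M},\,1-T/M\}.$$

Taking $L$ and $p$ large and using (4.1) completes the proof. □

When $s\ge2\kappa$, $\kappa\ge M+1$ and $\varepsilon\le1/\kappa$, the dimension-independent gradient complexity of recovery under the blockwise TRIP is thus $\Theta(\sqrt{M\kappa}\log(1/\varepsilon))$. For smaller $\kappa$, ATSVRG uses $O(\log(\kappa/\varepsilon))$ passes, and a constant fraction of one pass is necessary.

## 5. Conclusion

Averaged truncation and momentum extend the linear convergence of variance reduced tensor recovery from $\delta_{3r}\le1/71$ to $\delta_{sr}<(s-1)/(s+1)$. The guarantee allows noise and arbitrary blocks. For ill-conditioned problems with the blockwise TRIP, the gradient count is optimal.

Like the proof in [16], the analysis needs exact best rank-$r$ approximations, so it does not give a polynomial-time algorithm for $d\ge3$. The numerical constants have not been optimized, and we report no experiments. We do not know whether the threshold $(s-1)/(s+1)$ is sharp for tensors; for sparse vectors a larger constant is known at $s=3$ [28]. It also remains open whether the term $\bar\kappa/\ell$ in Corollary 4.1 can be reduced.
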